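\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defin}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\sM}{\mathsf M}
\newcommand{\RGO}{\mathrm{RGO}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\law}{law}

\title{Exact and gradient-efficient algorithms for\\ composite log-concave sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampling from $\pi\propto e^{-f-g}$ on $\R^d$, where $f$ is smooth, $f+g$ is strongly convex, and the convex function $g$ is accessible only through a restricted Gaussian oracle (RGO). With $\kappa$ the condition number, Liu and Chewi reach total variation error $\eps$ in $\widetilde\cO(\kappa\sqrt d\log^4(1/\eps))$ calls to $f$, $\nabla f$ and the RGO. We improve their theorem in two ways under the same assumptions. First, we remove the dependence on $\eps$: an \emph{exact} sample from $\pi$ can be drawn with $\cO(\kappa\sqrt d\log^4(e\kappa d))$ expected calls. Second, we give a sampler that reaches error $\eps$ from a cold start with $\widetilde\cO(\sqrt\kappa\,d^{1/4}\log^{3/2}(1/\eps))$ gradient evaluations, together with $\widetilde\cO(\kappa\sqrt d\log^2(1/\eps))$ function values and RGO calls. The proofs rest on two general results, a perfect simulation version of the proximal sampler and an entropy contraction bound for a kinetic version of it.
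\end{abstract}

\section{Introduction}

A composite objective $F=f+g$ has a smooth part $f$, handled by gradients, and a convex part $g$, handled by a proximal map. In optimization it is customary to count the two kinds of access separately, and gradient sliding \cite{Lan} shows that one gradient of $f$ can serve many operations on $g$. The corresponding sampling problem has target
\[
\pi(x)\propto\exp(-f(x)-g(x)),
\]
and the proximal map is replaced by the restricted Gaussian oracle of Lee, Shen and Tian \cite{LST}, which draws from
\[
\RGO_{g,h,y}(x)\propto\exp\Bigl(-g(x)-\frac{|x-y|^2}{2h}\Bigr).
\]
No regularity is imposed on $g$, so hard constraints are included.

The first high-accuracy methods for this problem had linear dependence on the dimension \cite{LST,Mou}. Liu and Chewi \cite{LC} obtained $\widetilde\cO(\kappa\sqrt d\log^4(1/\eps))$ by running the proximal sampler for $F$ and linearizing $f$ at every step. To our knowledge this is the best available bound for general convex $g$. Their chain is stopped at a fixed time, so it leaves an error. It also moves diffusively, so each gradient is useful for only one step. We ask:
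\begin{center}
\emph{Within the same oracle budget, can the error be removed, and can gradients be reused?}
\end{center}

\subsection{Contributions}

Both answers are positive; see Table~\ref{tab}.

Our first algorithm returns a point whose law is exactly $\pi$, although it can never evaluate $g$. It simulates one ordinary run of the proximal sampler. We show how to couple a stationary run to this one after the fact, using RGO calls only. The coupling is expensive, but we arrange for it to be carried out so rarely that it does not affect the expected cost.

Our second algorithm adds a momentum to the proximal sampler in a way that preserves the target exactly. The number of steps is essentially unchanged. The path becomes much shorter, however, and the number of gradients falls to the square root of the number of steps, up to logarithms.

\begin{table}[h]
\centering\small
\caption{Oracle calls for general convex $g$, up to logarithms of $\kappa$, $d$ and $\log(1/\eps)$.}\label{tab}
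\begin{tabular}{lccc}
\toprule
Method & $\nabla f$ & $f$ and $\RGO_g$ & Error\\
\midrule
Liu and Chewi \cite{LC} & $\kappa\sqrt d\log^4(1/\eps)$ & $\kappa\sqrt d\log^4(1/\eps)$ & $\eps$\\
Theorem~\ref{thm:exact} (expected) & $\kappa\sqrt d$ & $\kappa\sqrt d$ & $0$\\
Theorem~\ref{thm:slide} & $\sqrt\kappa\,d^{1/4}\log^{3/2}(1/\eps)$ & $\kappa\sqrt d\log^2(1/\eps)$ & $\eps$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Other related works}

\paragraph{Composite sampling}
The convergence theory of the proximal sampler is developed in \cite{LST,CCSW}. Fan, Yuan and Chen \cite{FYC} obtain $\sqrt d$ dependence for semi-smooth potentials, and we use their two-sample rejection test. Dang and Liang \cite{DL} and Sun \cite{Sun} treat composite targets with deterministic oracles in place of the RGO. All of these samplers are approximate.

\paragraph{Smooth targets}
For $g=0$ much more is known. High-accuracy bounds include $\kappa^{2/3}d^{1/3}$ \cite{CCRZ}, $\sqrt\kappa\,d^{1/4}$ from a warm start \cite{PBPS,YGC}, $\kappa^{6/7}d^{1/4}$ from a cold start \cite{YGC}, and dimension dependence $d^{1/5}$ \cite{Cloud}. Subpolynomial dimension dependence is obtained in \cite{OpenAI,Guo}. These results use smoothness of the whole potential. The methods of \cite{PBPS,YGC} are the closest to our kinetic chain, as they also give the proximal sampler a memory. Their conditional dynamics need the gradient of the potential, whereas ours need only independent RGO draws. Kinetic Langevin steps driven by conditional draws also appear in \cite{NN}, as an inexact discretization.

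\paragraph{Entropic hypocoercivity}
Lu \cite{Lu} proved accelerated entropy decay for underdamped Langevin dynamics with a Wasserstein corrector, and Monmarch\'e and Wang \cite{MW} extended it to randomized Hamiltonian Monte Carlo. Our argument is a discrete counterpart. It uses a $W_2$ form of the shifted divergences of \cite{FMTT,AC}, summed over scales. A different corrector built by integrating over scales appears in \cite{LL}.

\paragraph{Perfect simulation}
Our recursion is a form of coupling from the past \cite{PW,MG}. Bernoulli factories were used for perfect simulation in \cite{LDL}, and a rare, expensive correction of a rapidly mixing chain was used on finite spaces in \cite{GLMP}. We also borrow the idea of speeding up a process in its tails \cite{VR}. We are not aware of an earlier exact sampler with polynomial expected cost in the present oracle model.

\section{Preliminaries}

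We write $|\cdot|$ for the Euclidean norm, $\|X\|=(\E|X|^2)^{1/2}$, and $\gamma=\cN(0,I)$. The letters $c,C$ denote positive absolute constants. Convex functions are closed and may take the value $+\infty$, and all densities are assumed normalizable. Algorithms use exact real arithmetic and exact Gaussian and uniform variables.

\subsection{Functional inequalities}

\begin{lemma}[see \cite{Chewi}]\label{lem:slc}
Let $\mu\propto e^{-U}$, where $U$ is $m$-strongly convex with minimizer $x_U$. Then
\[
\E_\mu|X-x_U|^2\le\frac dm,\qquad
W_2^2(\rho,\mu)\le\frac2m\KL(\rho\|\mu),\qquad
\operatorname{var}_\mu\phi\le\frac1m\E_\mu|\nabla\phi|^2 .
\]
If $\phi$ is $L$-Lipschitz, then $\E_\mu e^{\phi-\E_\mu\phi}\le e^{L^2/(2m)}$. If $v\in\partial U(x)$, then $|x-x_U|\le|v|/m$.
\end{lemma}

\subsection{Proximal sampler and restricted Gaussian oracle}

Let $\pi\propto e^{-F}$, where $F$ is $\alpha$-strongly convex with minimizer $x_*$. For a step size $h$, put
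\[
a=\alpha h,\qquad \nu_y=\RGO_{F,h,y},\qquad \pi_h=\pi*\cN(0,hI).
\]
The measure $\pi_h$ is $\alpha/(1+a)$-strongly log-concave. The mode of $\nu_y$ is $\prox_{hF}(y)$, and $\prox_{hF}$ is $(1+a)^{-1}$-Lipschitz and fixes $x_*$. The proximal sampler is the $\pi_h$-reversible kernel $P(y,\cdot)=\nu_y*\cN(0,hI)$.

\begin{lemma}\label{lem:rgo}
We have $W_2(\nu_y,\nu_{y'})\le|y-y'|/(1+a)$. The density of $\cN(0,\frac h2I)$ with respect to $\pi_h$ is at most $2^{d/2}/\E_\pi e^{-|X|^2/h}$.
\end{lemma}
\begin{proof}
Let $W=W_2(\nu_y,\nu_{y'})$. By Lemma~\ref{lem:slc},
\[
(\alpha+1/h)W^2\le\KL(\nu_y\|\nu_{y'})+\KL(\nu_{y'}\|\nu_y)
=\tfrac1h\langle y-y',\E_{\nu_y}X-\E_{\nu_{y'}}X\rangle\le|y-y'|W/h.
\]
The second claim follows from $|y-X|^2\le2|y|^2+2|X|^2$ in the convolution defining $\pi_h$.
\end{proof}

\subsection{Bernoulli factories}

A \emph{$p$-coin} is a Bernoulli variable with mean $p$.

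\begin{lemma}[Huber \cite{Huber}]\label{lem:coin}
There is an algorithm that, given independent $p$-coins with unknown $p\le1/4$, outputs a $2p$-coin. The expected number of tosses is bounded by an absolute constant.
\end{lemma}

\section{Main results}

Both theorems are stated in the setting of \cite[Theorem 3.1]{LC}. The function $f$ is $\alpha_f$-convex and $\beta$-smooth, $g$ is $\alpha_g$-convex with $0\le\alpha_g\le\beta$, and $\alpha=\alpha_f+\alpha_g>0$. We put $\kappa=1\vee\beta/\alpha$. The algorithm knows these parameters and $x_*=\arg\min(f+g)$, and it may call $f$, $\nabla f$ and the RGO for $g$.

\begin{theorem}[Exact sampling]\label{thm:exact}
There is an algorithm whose output has law exactly $\pi$ and whose expected number of oracle calls is $\cO(\kappa\sqrt d\log^4(e\kappa d))$.
\end{theorem}

\begin{theorem}[Fewer gradients]\label{thm:slide}
Let $\eps\in(0,1)$, $\ell=\log(e\kappa d/\eps)$ and $\Lambda=\log(e\kappa d\ell)$. With suitable parameters, Algorithm~\ref{alg:kin} returns a point within total variation distance $\eps$ of $\pi$. On every run it uses
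\[
\cO\bigl(\sqrt\kappa\,(d\Lambda+\ell)^{1/4}\ell^{5/4}\Lambda\bigr)
\]
evaluations of $\nabla f$, and $\cO(\kappa(d\Lambda+\ell)^{1/2}\ell^{3/2}\Lambda)$ calls to $f$ and to the RGO for $g$.
\end{theorem}

\begin{remark}[Normalization]\label{rem:norm}
As in \cite[\S5.8]{LC}, add $\frac{\alpha_g}2|x-x_*|^2-\langle\nabla f(x_*),x\rangle$ to $f$ and subtract it from $g$. For steps at most $1/(2\beta)$, completing the square turns an RGO call for the new $g$ into one for the old $g$. After translating and rescaling, we may therefore assume the following.
\begin{itemize}
\item The functions $f$ and $g$ are convex and minimized at $0$.
\item The function $f$ is $1$-smooth, and $F=f+g$ is $\alpha$-strongly convex with $\alpha=1/(2\kappa)$.
\item The RGO for $g$ is available for all steps at most $1$.
\end{itemize}
Algorithm~\ref{alg:kin} and \S\ref{sec:main} use this normalization.
\end{remark}

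\begin{algorithm}[ht]
\caption{\textsc{KineticCompositeSampler}$(h,n)$}\label{alg:kin}
\begin{algorithmic}
\State Put $a=\alpha h$, $\tau=\sqrt{a(2-a)h}$, $L=\lceil13/a\rceil$, and draw $y\sim\cN(0,\frac h2I)$.
\For{$n$ rounds}
  \State Draw $p\sim\gamma$ and $K$ uniformly from $\{0,\dots,L\}$.
  \For{$k=0,\dots,K-1$}
    \State If $\lceil a^{-1/2}\rceil$ divides $k$, set $z\gets y$ and store $\nabla f(z)$.
    \State $x\gets\textsc{Draw}(y,z)$.
    \State $(y,p)\gets\bigl((1-a)y+ax+\tau p,\ (1-a)p-\frac\tau h(y-x)\bigr)$.
  \EndFor
\EndFor
\State \textbf{Return} $\textsc{Draw}(y,y)$.
\Statex
\State $\textsc{Draw}(y,z)$: repeat the following trial until it returns a point.
\State \quad Draw $x,x'$ independently from $\RGO_{g,h,y-h\nabla f(z)}$.
\State \quad Put $T=f(x')-f(x)-\langle\nabla f(z),x'-x\rangle$ and return $x$ with probability $1\wedge e^{T-1}$.
\end{algorithmic}
\end{algorithm}

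\section{Analysis of two variants of the proximal sampler}

The following two results do not use the composite structure. They hold for any $\alpha$-strongly convex $F$ and any step size with $a=\alpha h\le1/4$.

\begin{theorem}[Perfect proximal sampler]\label{thm:perfect}
Suppose we know a number $R\ge|x_*|+\sqrt{hd}/a$ such that $\Gamma=R^2/h$ exceeds a sufficiently large absolute constant. There is an algorithm that samples exactly from $\pi\propto e^{-F}$ and accesses $F$ only through draws from $\RGO_{F,s,w}$ with $\Gamma^{-11}h\le s\le h$. If a draw with center $w$ is charged $1+|w|/R$, the expected total charge is $\cO(a^{-1}\log^2\Gamma)$.
\end{theorem}

\begin{defin}[Kinetic proximal sampler]
Put $\tau=\sqrt{a(2-a)h}$. Given $y_0$, draw $p_0\sim\gamma$ and iterate
\begin{equation}\label{eq:kin}
x_k\sim\nu_{y_k},\qquad y_{k+1}=(1-a)y_k+ax_k+\tau p_k,\qquad
p_{k+1}=(1-a)p_k-\frac\tau h(y_k-x_k).
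\end{equation}
One \emph{round} returns $y_K$, with $K$ uniform on $\{0,\dots,L\}$ and $L=\lceil13/a\rceil$.
\end{defin}

With $x_k$ fixed and $u=(y-x_k)/\sqrt h$, the update rotates the pair $(u,p)$ by the angle $\arccos(1-a)$. It therefore preserves $\Pi(dx,dy,dp)=\pi_h(dy)\nu_y(dx)\gamma(dp)$, under which $x,u,p$ are independent and $u,p\sim\gamma$.

\begin{theorem}[Entropy contraction]\label{thm:kin}
If one round maps the law $\rho$ to $\rho'$, then
\[
\KL(\rho'\|\pi_h)\le\Bigl(1-\frac c{\log(1/a)}\Bigr)\KL(\rho\|\pi_h).
\]
\end{theorem}

We prove these results in \S\ref{sec:perfect} and \S\ref{sec:kin}. We first deduce the main theorems by implementing the RGO for $F$.

\section{Proof of the main theorems}\label{sec:main}

\subsection{Preliminaries}

Let $\phi$ be convex and smooth, and let $z$ be any point, called the \emph{anchor}. Then
\begin{equation}\label{eq:lin}
\RGO_{\phi+g,s,y}\propto e^{-r}\mu,\qquad \mu=\RGO_{g,s,y-s\nabla\phi(z)},\qquad
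r(x)=\phi(x)-\phi(z)-\langle\nabla\phi(z),x-z\rangle\ge0.
\end{equation}

\begin{lemma}[Finding an anchor]\label{lem:anchor}
Let $\phi$ be convex and $L$-smooth, and let $s\le\bar s\le1\wedge\frac1{2L}$. Suppose that $m=\prox_{s(\phi+g)}(y)$ satisfies $|m|\le\bar m$ for a known $\bar m$. With $\cO(\log(2+\bar m/\sqrt{\bar sd}))$ calls we can draw an anchor with $\|z-m\|\le3\sqrt{\bar sd}$. For $x\sim\mu$ we then have $\|x-z\|\le6\sqrt{\bar sd}$.
\end{lemma}
\begin{proof}
Start at $z_0=0$ and draw $z_{i+1}\sim\RGO_{g,s,y-s\nabla\phi(z_i)}$. The mode of this law is a $\frac12$-Lipschitz function of $z_i$ with fixed point $m$. Lemma~\ref{lem:slc} gives $\|z_i-m\|\le2^{-i}\bar m+2\sqrt{sd}$. Stop when the first term is at most $\sqrt{\bar sd}$, and note that $x$ is the next iterate.
\end{proof}

\begin{lemma}[A slow exact sampler]\label{lem:slow}
Let $s\le1$, and let $\phi$ be $\frac1{2s}$-strongly convex and $\frac2s$-smooth. Suppose the minimizer of $\phi+g$ has norm at most a known $\bar R$. We can sample exactly from the density proportional to $e^{-\phi-g}$ with $\cO(d\log^3(2d+\bar R/\sqrt s))$ expected calls.
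\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:perfect} to $\phi+g$ with step $h_0=s/(8d)$, so that $a=1/(16d)$, and with $R=\bar R+Cd\sqrt s$. Consider an RGO request with center $w$ and step at most $h_0$. Draw an anchor by Lemma~\ref{lem:anchor}, with $\bar s=h_0$ and $\bar m=|w|+2R$. Draw $x\sim\mu$ and accept it with probability $e^{-r(x)}$. On rejection, start again with a new anchor.

By \eqref{eq:lin}, the accepted point has the required law whatever the anchor is. Also $\E r(x)\le36h_0d/s<5$, so a trial succeeds with probability at least $e^{-5}$. The request thus costs $\cO((1+|w|/R)\log\Gamma)$ expected calls, and the total is $\cO(d\log^3\Gamma)$.
\end{proof}

\subsection{Exact RGO implementation}

Set
\begin{equation}\label{eq:par}
q=3\log(e\kappa d),\qquad h=\frac c{q\sqrt d},\qquad R=\frac{\sqrt{hd}}a,\qquad\Gamma=\frac d{a^2},
\end{equation}
with $c$ small. At this step size the rejection weights are concentrated, but truncating them would cause a bias. We recover the truncated mass with rare calls to the slow sampler.

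\begin{lemma}\label{lem:fast}
For $\Gamma^{-11}h\le s\le h$, we can sample exactly from $\RGO_{F,s,y}$ with $\cO(q(1+|y|/R))$ expected calls.
\end{lemma}
\begin{proof}
We describe one trial, and repeat independent trials until one succeeds. Draw an anchor by Lemma~\ref{lem:anchor} with $\phi=f$, $\bar s=h$ and $\bar m=|y|$, and let $r,\mu$ be as in \eqref{eq:lin}.

\emph{A cutoff.} Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put
\[
b=12\sqrt{hd},\qquad\tilde r(x)=\chi(|x-z|/b)\,r(x),\qquad T(x,x')=\tilde r(x')-\tilde r(x).
\]
We have $0\le r(x)\le|x-z|^2/2$ and $|\nabla r(x)|\le|x-z|$. Hence $\tilde r$ is $Cb$-Lipschitz and $C$-smooth, and $\tilde r\le r$. Under $\mu^{\otimes2}$ the variable $T$ is symmetric. By Lemma~\ref{lem:slc}, for \emph{every} anchor,
\[
1\le Z:=\E_{\mu^{\otimes2}}e^{qT}\le e^{Cq^2hb^2}\le4/3 .
\]

\emph{The tilted pair.} Let $\mu_q=Z^{-1}e^{qT}\mu^{\otimes2}$. Its two factors are proportional to $e^{-\phi_\pm-g}$, where
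\[
\phi_\pm=\pm q\tilde r+\langle\nabla f(z),\cdot\rangle+|\cdot-y|^2/(2s).
\]
Since $qs\le c$, Lemma~\ref{lem:slow} applies to both. As $0\in\partial g(0)$, their modes have norm at most $2s|\nabla\phi_\pm(0)|\le C(|y|+|z|+b)$. So a draw from $\mu_q$ costs $\cO(dq^3(1+(|y|+|z|)/R))$ expected calls.

We can also toss a $Z/2$-coin. Symmetry of $T$ gives $\E_{\mu_q}[1/\cosh(qT)]=1/Z$, so one draw from $\mu_q$ yields a $p$-coin with $p=1-1/Z\le1/4$. Now
\[
Z/2=\sum_{k\ge0}2^{-k-1}(2p)^k .
\]
Draw $k$ with probability $2^{-k-1}$ and require $k$ successes from Lemma~\ref{lem:coin}. This takes $\cO(1)$ expected draws from $\mu_q$.

\emph{The trial.} Choose one of the following branches, and fail with the remaining probability.
\begin{itemize}
\item With probability $1/2$, draw $(x,x')\sim\mu^{\otimes2}$ and keep it with probability $1\wedge e^{T-1}$.
\item With probability $e^{-q}$, draw $(x,x')\sim\mu_q$ and keep it with probability $\frac Z2\,e^{-q(T-1)}(e^{T-1}-1)_+$. The factor after $Z/2$ is known and lies in $[0,1]$.
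\end{itemize}
The kept pair has subprobability law $\frac12e^{T-1}\mu^{\otimes2}$. Return its first coordinate with probability $e^{\tilde r(x)-r(x)}$. Given the anchor, the returned point has law proportional to $e^{-r}\mu$, as required.

\emph{Cost.} In the first branch, $\mathbb P(T\ge0)\ge1/2$ and $\mathbb P(|x-z|>b)\le1/4$. A trial therefore succeeds with probability at least $1/(8e)$. The anchor costs $\cO(q(1+|y|/R))$ calls. The second branch contributes no more than this in expectation, because $e^{-q}dq^3\le C$ and $\E|z|\le|y|+3R$.
\end{proof}

\subsection{RGO implementation with an old gradient}

\begin{lemma}\label{lem:stale}
Each trial of $\textsc{Draw}(y,z)$ succeeds with probability at least $1/(2e)$. Let $\zeta\in(0,1)$ and $q=2\log(e/\zeta)$. Suppose that
\[
b\ge\sqrt{hd}\vee|\prox_{hF}(y)-z|,\qquad 2qh\le1,\qquad80qhb^2\le1 .
\]
Then the output is within total variation distance $\zeta$ of $\nu_y$.
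\end{lemma}
\begin{proof}
Use \eqref{eq:lin} with $\phi=f$ and $s=h$. The variable $T=r(x')-r(x)$ is symmetric, which gives the first claim.

Let $\psi(\lambda)=\log\E_\mu e^{-\lambda r}$. For $|\lambda|\le q$, the law proportional to $e^{-\lambda r}\mu$ is $1/(2h)$-strongly log-concave. Its potential has the subgradient $(\lambda-1)\nabla r(m)$ at $m=\prox_{hF}(y)$, so its mode is within $2h|\lambda-1|b\le2b$ of $m$. The Poincar\'e inequality and $|\nabla r(x)|\le|x-z|$ give
\[
\psi''(\lambda)\le2h\,(\sqrt{2hd}+3b)^2\le40hb^2 .
\]
Thus $\log\E e^{qT}=\psi(q)+\psi(-q)\le40hb^2q^2\le q/2$, and
\[
\E(e^T-e)_+\le e^{1-q}\,\E e^{qT}\le\zeta .
\]
The accepted pair has law proportional to $(e^T\wedge e)\mu^{\otimes2}$. Since $\E e^T\ge1$, this is within $\zeta$ of the law proportional to $e^T\mu^{\otimes2}$, whose first marginal is $\nu_y$.
\end{proof}

\subsection{Concentration along the kinetic proximal sampler}

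Call Algorithm~\ref{alg:kin} \emph{ideal} when each call to \textsc{Draw} is replaced by an exact draw from $\nu_y$.

\begin{lemma}\label{lem:conc}
Let $a\le1/4$, $N=n(L+1)+1$ and $\bar d=12d\log(1/a)+4\log(1/\zeta)$. The initial law has density at most $a^{-2d}$ with respect to $\pi_h$. With probability at least $1-2N\zeta$, every call in the ideal algorithm satisfies $|\prox_{hF}(y)-z|\le4\sqrt{h\bar d}$.
\end{lemma}
\begin{proof}
Since $\pi(\sqrt a\,x)\ge\pi(x)$, a change of variables and Jensen's inequality give
\[
\E_\pi e^{-|X|^2/h}\ge a^{d/2}\,\E_\pi e^{-\alpha|X|^2}\ge a^{d/2}e^{-d}.
\]
Lemma~\ref{lem:rgo} now yields the density bound. By invariance, $(x_k,y_k,p_k)$ has density at most $a^{-2d}$ with respect to $\Pi$ at every step of every round. Here we regard the final call as step $0$ of one more round.

Since $\E_\Pi e^{(|u|^2+|p|^2)/4}=2^d$, the inequality $|y_k-x_k|^2/h+|p_k|^2\le\bar d$ fails with probability at most $\zeta$. By Lemma~\ref{lem:slc}, the same is true of $|x_k-\prox_{hF}(y_k)|\le\sqrt{h\bar d}$. Suppose both hold at all steps. By Cauchy--Schwarz, $|y_{k+1}-y_k|\le\sqrt{2ah\bar d}$. The anchor is at most $a^{-1/2}$ steps old, so $|y_k-z|\le\sqrt{2h\bar d}$. The triangle inequality finishes the proof.
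\end{proof}

\subsection{Proof of Theorems~\ref{thm:exact} and~\ref{thm:slide}}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Apply Theorem~\ref{thm:perfect} with the parameters \eqref{eq:par}, and answer its requests by Lemma~\ref{lem:fast}. As $\log\Gamma=\cO(q)$, the expected number of calls is $\cO(q\,a^{-1}\log^2\Gamma)=\cO(\kappa\sqrt d\,q^4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slide}]
With $N$ as in Lemma~\ref{lem:conc}, take
\[
h=\frac{c_0}{\sqrt{(d\Lambda+\ell)\ell}},\qquad
n=\Bigl\lceil C\log\frac1a\,\log\frac d{a\eps}\Bigr\rceil,\qquad\zeta=\frac\eps{8N}.
\]
The initial relative entropy is at most $2d\log(1/a)$. By Theorem~\ref{thm:kin}, data processing and Pinsker's inequality, the ideal output is within $\eps/4$ of $\pi$.

Let $b=4\sqrt{h\bar d}$ and $q=2\log(e/\zeta)\le\bar d$. Then $qh^2\bar d\le Cc_0^2\log^2(1/c_0)$, so the numerical conditions of Lemma~\ref{lem:stale} hold for a small absolute constant $c_0$. Couple the actual and ideal algorithms maximally at each call until they first differ. By Lemmas~\ref{lem:stale} and~\ref{lem:conc}, they differ with probability at most $3N\zeta<\eps/2$.

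Each trial succeeds with conditional probability at least $1/(2e)$. By a Chernoff bound, stopping after $CN$ trials adds error at most $e^{-N}\le\eps/4$. The algorithm then uses $\cO(N)=\cO(a^{-1}\Lambda\ell)$ values and RGO calls. It uses $\cO(n(1+L\sqrt a))=\cO(a^{-1/2}\Lambda\ell)$ gradients. Substituting $a=h/(2\kappa)$ gives the stated bounds.
\end{proof}

\section{Proof for the perfect proximal sampler}\label{sec:perfect}

Throughout this section, $\Gamma$ is large and $\Gamma\ge d/a^2$. Put $N=\lceil10a^{-1}\log\Gamma\rceil$. Any RGO draw with center $w$ and step at most $h$ has $L^2$ norm at most $|w|+2R$.

\subsection{Returning from infinity}

Along a $P$-chain,
\[
|y_{k+1}-x_*|\le\frac{|y_k-x_*|}{1+a}+|y_{k+1}-\prox_{hF}(y_k)|,
\]
and the last term has $L^2$ norm at most $2\sqrt{hd}$. Therefore
\begin{equation}\label{eq:drift}
|y_k|\le(1+a)^{-k}|y_0|+Z_k,\qquad Z_k\ge0,\quad\|Z_k\|\le3R .
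\end{equation}
Let $V(y)=1+|y|/(200R)$. Consider the jump process that, at rate $V(y)$, proposes $y'\sim P^N(y,\cdot)$ and accepts with probability $1\wedge V(y')/V(y)$. Let $S$ be its transition kernel at time $5$.

\begin{lemma}\label{lem:reset}
The kernel $S$ preserves $\pi_h$. For every $y$, we have $S(y,\{|\cdot|>200R\})\le1/16$ and $SV^2(y)\le CV(y)^2$. The expected charge of a draw from $S(y,\cdot)$ is at most $CNV(y)^2$.
\end{lemma}
\begin{proof}
Write $V'=V(y')$. The generator $\mathcal L\phi=\E[(V\wedge V')(\phi(y')-\phi(y))]$ satisfies detailed balance for $\pi_h$. By \eqref{eq:drift}, $V'\le V+Z_N/(200R)$, so $\mathcal LV^2\le CV^2$. Hence the process $(Y_t)$ does not explode, it preserves $\pi_h$, and $\E V(Y_t)^2\le CV(y)^2$ for $t\le5$. Proposals occur at rate $V(Y_t)$ and each has expected charge at most $CNV(Y_t)$. This gives the charge bound.

Also $P^NV\le1+V/64$ by \eqref{eq:drift}. Thus
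\[
\mathcal L\frac1V=\E\frac{V-V'}{V\vee V'}\ge1-\frac{P^NV}V\ge\frac{63}{64}-\frac1V .
\]
Both $1/V$ and $\mathcal L(1/V)$ are bounded, so Dynkin's formula gives $\E[1/V(Y_5)]\ge\frac{63}{64}(1-e^{-5})$. Finally, $\mathbb P(V(Y_5)>2)\le2\,\E[1-1/V(Y_5)]\le1/16$.
\end{proof}

\subsection{Coupling two RGO draws}

Lemma~\ref{lem:rgo} shows that a contractive coupling of $\nu_y$ and $\nu_{y'}$ exists, but the oracle supplies only independent draws. We realize such a coupling with exact marginals, conditionally on a transition $y\to y_+$ that has already been observed.

\begin{lemma}\label{lem:couple}
Let $\eta=\Gamma^{-5}$. There is a randomized procedure with input $(y,y_+,y')$ and output $(x,x')$ that has the following properties, where $B=R+|y|+|y_+|+|y'|$.
\begin{enumerate}
\item If $y_+\sim P(y,\cdot)$, then $x'\sim\nu_{y'}$, and $y_+-x\sim\cN(0,hI)$ is independent of $(x,x')$.
\item For every fixed input, $\|x\|\le CB$ and $\|x'-x\|\le|y-y'|/(1+a)+C\eta B$.
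\item It makes $\cO(\eta^{-10})$ RGO calls. Their steps lie in $[\eta^2h/2,h]$, and their centers have $L^2$ norm at most $CB$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $s=\eta^2h$, $\theta=\eta^7$ and $M=\lceil2\eta^{-10}\rceil$. Let $\nu_{y,z}\propto\nu_y\,e^{-|\cdot-z|^2/(2s)}$, with mean $m(y,z)$. This is the RGO for $F$ with step $hs/(h+s)$ and center $(sy+hz)/(h+s)$. With $\delta=|y-y'|/(1+a)$, Lemma~\ref{lem:rgo} gives
\begin{equation}\label{eq:mean}
|m(y,z)-m(y',z')|\le W_2(\nu_{y,z},\nu_{y',z'})\le\omega\delta+(1-\omega)|z-z'|,
\qquad\omega=\frac{(1+a)s}{h+(1+a)s}\ge\frac{\eta^2}2 .
\end{equation}
The procedure is as follows.
\begin{itemize}
\item Draw $x\sim\RGO_{F,h/2,(y+y_+)/2}$ and $z_0\sim\cN(x,sI)$.
\item For $i=0,\dots,M-1$, draw $X_i\sim\nu_{y,z_i}$ and $z_{i+1}\sim\cN((1-\theta)z_i+\theta X_i,\ \theta(2-\theta)sI)$.
\item Draw $z'_M\sim\nu_{y'}*\cN(0,sI)$. For $i=M-1,\dots,0$, draw $X'_i\sim\nu_{y',z'_{i+1}}$ and set
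\[
z'_i=(1-\theta)z'_{i+1}+\theta X'_i+w_i,\qquad w_i=z_i-(1-\theta)z_{i+1}-\theta X_i .
\]
\item Draw $x'\sim\nu_{y',z'_0}$.
\end{itemize}

\emph{Marginals.} Suppose $y_+\sim P(y,\cdot)$. The first draw is from the conditional law of the intermediate point of this transition. So $x\sim\nu_y$, and $y_+-x$ is an independent Gaussian that is never used again.

The chain $(z_i)$ is then stationary with law $\nu_y*\cN(0,sI)$. Given $X_i$, the pair $(z_i-X_i,z_{i+1}-X_i)$ is Gaussian and exchangeable. Hence the Markov sequence $z_0,X_0,z_1,\dots,z_M$ has the same law as its reversal, and the $w_i$ are independent $\cN(0,\theta(2-\theta)sI)$ vectors. Therefore $z'_M,\dots,z'_0$ is the corresponding stationary chain for $\nu_{y'}$, and $x'\sim\nu_{y'}$.

\emph{Distance.} Now fix the input. By \eqref{eq:mean}, the kernel of $(z_i)$ is nonexpansive in $W_2$. Its initial and stationary laws both have $L^2$ norm at most $CB$. Hence $\|z_i\|,\|X_i\|\le CB$. Since $\sqrt{sd}\le\eta R$, we also have $\|z_{i+1}-z_i\|\le C\eta^3B$. Put
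\[
\Delta_i=z'_i-z_i,\qquad
G_i=\theta\sum_{l=i}^{M-1}\bigl(X'_l-m(y',z'_{l+1})\bigr)-\theta\sum_{l=i}^{M-1}\bigl(X_l-m(y,z_l)\bigr).
\]
Each sum consists of martingale differences, in the order in which they were drawn, with second moments at most $sd$. So $\|G_i\|\le2\theta\sqrt{Msd}\le C\eta^3B$. The definitions give
\[
\Delta_i-G_i=(1-\theta)(\Delta_{i+1}-G_{i+1})-\theta G_{i+1}+\theta\bigl(m(y',z'_{i+1})-m(y,z_i)\bigr).
\]
By \eqref{eq:mean},
\[
\|\Delta_i-G_i\|\le(1-\theta\omega)\|\Delta_{i+1}-G_{i+1}\|+\theta\omega\delta+C\theta\eta^3B .
\]
We have $\|\Delta_M\|\le CB$ and $(1-\theta\omega)^M\le\eta$. It follows that $\|\Delta_i\|\le CB$ for all $i$, which proves the third claim, and that $\|\Delta_0\|\le\delta+C\eta B$. Using \eqref{eq:mean} once more,
\[
\|x'-m(y,z_0)\|\le\sqrt{sd}+\omega\delta+(1-\omega)\|\Delta_0\|\le\delta+C\eta B .
\]
Given $z_0$, the point $x$ has law proportional to $\nu_{y,z_0}e^{-|\cdot-y_+|^2/(2h)}$. This law and $\nu_{y,z_0}$ are $1/s$-strongly log-concave. If $\hat x$ is the mode of the latter, their modes differ by at most $s|\hat x-y_+|/h$. Hence $\|x-m(y,z_0)\|\le2\sqrt{sd}+C\eta^2B$, and the second claim follows.
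\end{proof}

\subsection{Coupling two runs}

Let one round of a chain consist of an $S$-step followed by $N$ steps of $P$. Its kernel $Q=SP^N$ preserves $\pi_h$. We call one $Q$-chain the \emph{guide} and construct a second one, the \emph{follower}.

If the two agree at the start of a round, the follower copies the guide. Otherwise let $y_0,\dots,y_N$ be the states of the guide in the $P$-part of the round, and let $y'$ be the state of the follower. Draw $y'_0\sim S(y',\cdot)$ independently. For $k=0,\dots,N-1$, apply Lemma~\ref{lem:couple} to $(y_k,y_{k+1},y'_k)$ to get $(x,x')$.
\begin{itemize}
\item If $k<N-1$, set $y'_{k+1}=y_{k+1}+x'-x$.
\item If $k=N-1$, set $y'_N=y_N$ with probability $1\wedge\exp\bigl(\frac{|y_N-x|^2-|y_N-x'|^2}{2h}\bigr)$. Otherwise let $y'_N$ be the reflection of $y_N$ in the hyperplane bisecting $x$ and $x'$.
\end{itemize}
The last rule is the reflection maximal coupling of $\cN(x,hI)$ and $\cN(x',hI)$. By the first part of Lemma~\ref{lem:couple}, the follower is marginally a $Q$-chain.

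\begin{lemma}\label{lem:merge}
Condition on the guide, and put $\bar R=R+\max_k|y_k|$. The expected charge of the follower's round is at most $\Gamma^C(V(y')^2+\bar R/R)$. If $\max_k|y_k|\le\Gamma R$, then $\mathbb P(y'_N\ne y_N)\le1/4$ for every $y'$.
\end{lemma}
\begin{proof}
Condition also on $y'_0$. Let $e_0=|y'_0-y_0|$, and let $e_{k+1}$ be the value of $\|x'-x\|$ at step $k$. Since $\eta\ll a$, Lemma~\ref{lem:couple} gives $e_{k+1}\le(1-a/2)e_k+C\eta\bar R$. Hence
\[
e_k\le(1-a/2)^ke_0+C\Gamma^{-4}\bar R .
\]
Together with Lemma~\ref{lem:reset} and the third part of Lemma~\ref{lem:couple}, this bounds the charge.

Suppose that $\max_k|y_k|\le\Gamma R$ and $|y'_0|\le200R$. Then $e_N\le C\Gamma^{-3}R$. The probability that $y'_N\ne y_N$ is at most
\[
\frac1{2h}\E\bigl[|x-x'|\,(2|y_N-x|+|x-x'|)\bigr]\le\frac{C\Gamma^{-2}R^2}h=\frac C\Gamma .
\]
By Lemma~\ref{lem:reset}, the condition on $y'_0$ fails with probability at most $1/16$.
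\end{proof}

\subsection{Proof of Theorem~\ref{thm:perfect}}

Run the guide for $n=\lceil C_1\log\Gamma\rceil$ rounds from $\cN(0,\frac h2I)$, where $C_1$ is a large absolute constant. Call it \emph{good} if all states in its $P$-parts have norm at most $\Gamma R$. This can be checked without oracle calls.

Since $\E_\pi|X|^2\le R^2$, Lemma~\ref{lem:rgo}, Jensen's inequality and invariance show that each state has density at most $e^{2\Gamma}$ with respect to $\pi_h$. Since $\alpha R^2\ge1$, Lemma~\ref{lem:slc} gives $\pi_h(|y|>\Gamma R)\le e^{-(\Gamma-2)^2/4}$. So the guide is good except with probability at most $e^{-\Gamma}$.

Given a good guide, let $U_i(y',\cdot)$ be the subprobability law of the follower after round $i$, restricted to the event that it differs from the guide. Its mass $p$ is at most $1/4$ by Lemma~\ref{lem:merge}. We can simulate the subprobability kernel $2U_i$ as follows. Use independent simulations of the round and Lemma~\ref{lem:coin} to toss a $2p$-coin. On tails, report \emph{death}. On heads, repeat the round until the follower ends away from the guide, and return that state. This takes $\cO(1)$ simulations in expectation, since the last stage takes $1/p$ of them and occurs with probability $2p$.

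\begin{algorithm}[ht]
\caption{\textsc{Perfect}}\label{alg:perfect}
\begin{algorithmic}
\State Run a new guide for $n$ rounds, and let $Y$ be its final state.
\If{the guide is not good}
  \State Call \textsc{Perfect} to get $y'$, run the follower from $y'$, and \textbf{return} its final state.
\EndIf
\State With probability $1-2^{-n}$, \textbf{return} $Y$.
\State Call \textsc{Perfect} to get $y'$, and apply $2U_1,\dots,2U_n$ in turn.
\State \textbf{Return} $Y$ if death occurs, and the final state otherwise.
\end{algorithmic}
\end{algorithm}

\paragraph{Correctness}
A call makes at most one recursive call, and does so with probability at most $2^{-n}+e^{-\Gamma}\le1/2$. The algorithm therefore terminates almost surely.

Suppose the recursive call is replaced by an independent draw from a law $\sigma$. Since
\[
2^{-n}(2U_1)\cdots(2U_n)=U_1\cdots U_n,
\]
the output has the same conditional law, given the guide, as the final state of a follower started from $\sigma$. Its law is thus $\sigma Q^n$. The draw from $\sigma$ is consulted with probability at most $1/2$, so $\sigma\mapsto\sigma Q^n$ contracts total variation by a factor $1/2$. Both $\pi_h$ and the output law of Algorithm~\ref{alg:perfect} are fixed points of this map, so they are equal. One further draw from $\nu_y$ at the output $y$ has law $\pi$.

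\paragraph{Expected charge}
By Lemma~\ref{lem:reset} and \eqref{eq:drift}, one round of the guide changes $\|V\|$ to at most $2+C\Gamma^{-5}\|V\|$. So $\|V\|\le C$ along the guide, and its expected charge is $\cO(nN)$.

Consider a follower started from $\pi_h$, and let $c_i$ be the charge bound of Lemma~\ref{lem:merge} for its $i$-th round. The follower is stationary and $\E_{\pi_h}V^4\le C$, so $\|c_i\|\le\Gamma^C$. By Cauchy--Schwarz, guides that are not good contribute at most $n\Gamma^Ce^{-\Gamma/2}$.

Let $A_i$ be the event that the guide is good and the follower has not joined it before round $i$. Then $\mathbb P(A_i)\le4^{-(i-1)}$. In Algorithm~\ref{alg:perfect}, the guide and the input to $2U_i$ have joint subprobability law $2^{-n}2^{i-1}$ times that of the guide and follower on $A_i$. By Wald's identity and Cauchy--Schwarz, the expected charge of this stage is at most
\[
C2^{-n}2^{i-1}\,\E[c_i\mathbf 1_{A_i}]\le C2^{-n}\Gamma^C .
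\]
For $C_1$ large these terms sum to $\cO(1)$. Hence one call has expected charge $\cO(nN)$, excluding its recursive call. The recursion at most doubles this, and $nN=\cO(a^{-1}\log^2\Gamma)$. \qed

\section{Proof for the kinetic proximal sampler}\label{sec:kin}

\subsection{Preliminaries on entropy}

Let $\rho_k=\law(y_k)$ in \eqref{eq:kin}, and assume $H=\KL(\rho_0\|\pi_h)<\infty$. Define
\[
E_k=\KL(\rho_k\|\pi_h),\qquad
I_k=\E\,\KL(\law(p_k\mid y_k)\|\gamma),\qquad
D_k=\E\,\KL(\law(x_{k-1}\mid y_k,p_k)\|\nu_{y_k}).
\]
The rotation is a bijection that preserves $\Pi$. The chain rule therefore gives $E_{k-1}+I_{k-1}=E_k+I_k+D_k$. Since $I_0=0$,
\begin{equation}\label{eq:balance}
\delta_k:=H-E_k=I_k+\sum_{i=1}^kD_i .
\end{equation}
We must show that $\delta_k$ is at least $cH/\log(1/a)$ on average. For $j\ge1$, consider the Moreau envelope of relative entropy
\[
\sM_j(\rho)=\inf_\sigma\Bigl\{\KL(\sigma\|\pi_h)+\frac{W_2^2(\rho,\sigma)}{2j\tau^2}\Bigr\}.
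\]
Note that $0\le\sM_j(\rho_k)\le H$ and $\tau^2\ge ah$.

\begin{lemma}\label{lem:second}
For all $j,k\ge1$, we have $\sM_j(\rho_1)\le\sM_j(\rho_0)$, $E_{k+1}\le2\sM_1(\rho_k)+2I_k$, and
\begin{equation}\label{eq:second}
\frac{\sM_j(\rho_{k+1})+\sM_j(\rho_{k-1})}2\le\sM_{j+1}(\rho_k)+\frac{3I_k}{2j}+2\sqrt{\frac{aHD_k}j}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $k\ge0$ and a law $\sigma$. Let $(y,y^*)$ be an optimal coupling of $\rho_k$ and $\sigma$, and put $W=\|y-y^*\|$. Given $(y,y^*)$, draw two independent pairs:
\begin{itemize}
\item $(x,x^*)$ from an optimal coupling of $\nu_y$ and $\nu_{y^*}$;
\item $(p,p^*)$ from an optimal coupling of $\law(p_k\mid y_k=y)$ and $\gamma$.
\end{itemize}
Lemmas~\ref{lem:slc} and~\ref{lem:rgo} give $\|x-x^*\|\le W$ and $\|p-p^*\|^2\le2I_k$. The point $y_+=(1-a)y+ax+\tau p$ has law $\rho_{k+1}$. For any random vector $\tilde p$, put $\Psi(\tilde p)=(1-a)y^*+ax^*+\tau\tilde p$. Invariance of $\Pi$, data processing, the chain rule and convexity give
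\begin{equation}\label{eq:shift}
\KL(\law\Psi(\tilde p)\|\pi_h)\le\KL(\sigma\|\pi_h)+\E\,\KL(\law(\tilde p\mid x,x^*,y,y^*)\|\gamma).
\end{equation}
For $0\le\lambda\le1/2$, let $A_\lambda=(1-a-\lambda)(y-y^*)+a(x-x^*)$, so that $\|A_\lambda\|\le(1-\lambda)W$.

If $k=0$, then $p=p^*$ and $y_+-\Psi(p^*)=A_0$. The first claim follows from \eqref{eq:shift}.

Next, $y_+=\Psi(p+A_0/\tau)$. For a fixed vector $v$ and a random vector $\xi$,
\[
\KL(\law(\xi+v)\|\gamma)=\KL(\law\xi\|\gamma)+\langle\E\xi,v\rangle+\tfrac12|v|^2\le2\KL(\law\xi\|\gamma)+|v|^2,
\]
because $|\E\xi|^2\le2\KL(\law\xi\|\gamma)$. So \eqref{eq:shift} gives $E_{k+1}\le\KL(\sigma\|\pi_h)+2I_k+W^2/\tau^2$. This proves the second claim.

For \eqref{eq:second}, let $k\ge1$. In the infimum defining $\sM_{j+1}(\rho_k)$ we need only consider $\sigma$ with objective at most $H$, so we may assume $W^2\le4j\tau^2H$. Given $(y,p)$, the point $x$ has law $\nu_y$. Couple it optimally with a point $x^-$ of law $\law(x_{k-1}\mid y_k=y,p_k=p)$. Then $e=x^--x$ satisfies $\|e\|^2\le2hD_k$. Inverting the rotation shows that $y_-=(1-a)y+ax^--\tau p$ has law $\rho_{k-1}$.

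Take $\lambda=1/(j+1)$ and $y^*_\pm=\Psi(\pm p^*+\lambda(y-y^*)/\tau)$. By \eqref{eq:shift},
\[
\KL(\law y^*_\pm\|\pi_h)\le\KL(\sigma\|\pi_h)+\frac{\lambda^2W^2}{2\tau^2}.
\]
Moreover $y_+-y^*_+=A_\lambda+\tau(p-p^*)$ and $y_--y^*_-=A_\lambda-\tau(p-p^*)+ae$. When we add the squares, the cross terms between $A_\lambda$ and $p-p^*$ cancel. Thus
\[
\|y_+-y^*_+\|^2+\|y_--y^*_-\|^2\le2(1-\lambda)^2W^2+6\tau^2I_k+2aW\sqrt{2hD_k}+4a^2hD_k .
\]
Use $\law y^*_\pm$ as competitors in $\sM_j(\rho_{k\pm1})$, and note that $\lambda^2+(1-\lambda)^2/j=1/(j+1)$. The left side of \eqref{eq:second} is then at most
\[
\KL(\sigma\|\pi_h)+\frac{W^2}{2(j+1)\tau^2}+\frac{3I_k}{2j}+\sqrt{\frac{2aHD_k}j}+\frac{aD_k}j .
\]
Since $D_k\le H$ and $a\le1/4$, the last term is at most $\frac12\sqrt{aHD_k/j}$. Take the infimum over $\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kin}}

Let $J=\lceil16/a^2\rceil$ and $\Phi_k=\sum_{j=1}^J\sM_j(\rho_k)\in[0,JH]$. Choosing $\sigma=\pi_h$ and applying Lemma~\ref{lem:slc} gives
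\[
\sM_{J+1}(\rho_k)\le\frac{(1+a)H}{\alpha J\tau^2}\le\frac H8 .
\]
Lemma~\ref{lem:second} gives $\sM_1(\rho_k)\ge\frac12(H-\delta_{k+1})-I_k$. Sum \eqref{eq:second} over $j\le J$, and use $I_k\le\delta_k$ and $4\sqrt{aJHD_k}\le H/8+32aJD_k$. We obtain
\[
\frac{\Phi_{k+1}-2\Phi_k+\Phi_{k-1}}2\le-\frac H4+\frac{\delta_{k+1}}2+C\delta_k\log J+32aJD_k .
\]
Multiply by $L-k$ and sum over $1\le k<L$. Since $\Phi_1\le\Phi_0$, the left side becomes
\[
\tfrac12\bigl(\Phi_L-\Phi_0-L(\Phi_1-\Phi_0)\bigr)\ge-JH/2 .
\]
By \eqref{eq:balance}, $\sum_k(L-k)D_k\le\sum_{k\le L}\delta_k$. Therefore
\[
\Bigl(\frac{L(L-1)}8-\frac J2\Bigr)H\le C\,(L\log J+aJ)\sum_{k=0}^L\delta_k .
\]
For $L=\lceil13/a\rceil$, the left side is at least $11H/a^2$, and the coefficient on the right is $\cO(a^{-1}\log(1/a))$. Hence $\frac1{L+1}\sum_k\delta_k\ge cH/\log(1/a)$. By convexity, $\KL(\rho'\|\pi_h)\le\frac1{L+1}\sum_k(H-\delta_k)$, which proves the theorem. \qed

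\section{Conclusion}

Under the assumptions of Liu and Chewi, $\widetilde\cO(\kappa\sqrt d)$ expected oracle calls suffice to sample a composite log-concave distribution with no error. For high-accuracy sampling within the same budget, only $\widetilde\cO(\sqrt\kappa\,d^{1/4})$ of the calls need to be gradients. Theorems~\ref{thm:perfect} and~\ref{thm:kin} apply to every strongly log-concave target whose RGO can be implemented.

\paragraph{Limitations}
We do not improve the polynomial factor $\kappa\sqrt d$ in the number of function values and RGO calls. Theorem~\ref{thm:slide} therefore gives a polynomial saving in running time only when gradients are the dominant cost. The two guarantees come from different algorithms: the entropy argument does not provide a coupling that can be simulated, and we do not know whether they can be combined. Finally, the rare correction in the exact sampler has a large polynomial cost, and we have not tried to optimize it.

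\end{document}
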